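# A sharp threshold for the convergence of a geometry-free trust-region algorithm with linear models

Claude

*Autonomous unpublished manuscript*

**Abstract** We study a derivative-free trust-region algorithm for unconstrained problems in $n$ variables that never checks or repairs its sample set. Its model is linear and fits the last $n$ trial steps. Let $\tau_1<1\le\tau_2$ be the factors that reduce and enlarge the radius. If $\tau_2^2\tau_1^{n-1}\ge1$, we prove that the gradients at the iterates have a subsequence converging to zero, for every objective that is bounded below and has a Lipschitz gradient. Once the algorithm is started, for instance from orthogonal directions, the only precaution needed is an arbitrarily small change of the data at exact ties. The condition is sharp for $n\ge3$. If it fails, every $C^2$ function with a nondegenerate and sufficiently ill-conditioned local minimizer has an open set of initial data from which the iterates converge to a non-stationary point. This also happens when the farthest sample point is the one replaced. Finally, exact interpolation admits no worst-case complexity bound, whereas a deliberate misfit of the order of the squared radius gives $O(\varepsilon^{-2})$ evaluations when $\tau_2^2\tau_1^{n-1}>1$, with a constant depending on $n$.

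**Keywords** Derivative-free optimization · Trust region · Linear interpolation · Self-correcting geometry

**Mathematics Subject Classification** 90C56 · 65K05 · 90C30

## 1 Introduction

This work concerns the problem

$$\text{minimize } f(x),\qquad x\in\mathbb R^n, \tag{1}$$

where $n\ge2$ and $f$ is a smooth function of which only values can be computed.

Convergence proofs for interpolation-based trust-region methods usually depend on a device that keeps the sample set well poised. Geometry-improving steps are used by Conn et al. (2009) and Powell (2012), and in the complexity analyses of Chaudhry and Scheinberg (2025) and Chaudhry et al. (2026). Marazzi and Nocedal (2002) restrict the trial step instead. Verdério et al. (2017), extending Conejo et al. (2013), prove convergence under two conditions: the sample sets are uniformly poised, and the model matches $f$ on them up to the square of their radius. Their implementation does not enforce the first condition. It simply exchanges the trial point for the farthest sample point.

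Fasano et al. (2009) observed that such geometry-free methods work well in practice. Scheinberg and Toint (2010) showed by examples that they can fail. They also obtained a convergent method, whose exchange rule uses Lagrange polynomials and which builds a well-poised set when the model gradient is small. Their examples are tuned so that the sample set or the model degenerates exactly. This leaves two questions. Is exact degeneracy the only obstacle to convergence? Or are there failures that survive all small perturbations of the data?

We answer both questions for linear models. The answer depends on the number

$$r=\tau_2^2\,\tau_1^{\,n-1}, \tag{2}$$

where $\tau_1$ and $\tau_2$ are the reduction and expansion factors of the radius. Suppose that the model fits the last $n$ trial steps.

- If $r\ge1$, exact degeneracy is the only obstacle. After the start, it can arise only when the ratio of actual to predicted reduction is exactly $0$ or $1$. If these ties are broken, then $\liminf\|\nabla f(x^k)\|=0$ under A1 and A2 below (Theorem 1). No point is ever sampled to improve the geometry, even when the model gradient is small.
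- If $r<1$ and $n\ge3$, interpolation fails on an open set of initial data. This happens for every $C^2$ function with a nondegenerate local minimizer whose condition number exceeds a constant independent of $n$ (Theorem 4). The same runs are produced by farthest-point replacement. Their model gradients stay away from zero.
- Exact interpolation has no worst-case complexity bound (Theorem 2). If $r>1$, the misfit allowed by the second condition of Verdério et al. (2017) can be used to obtain $O(\varepsilon^{-2})$ evaluations without their first condition (Theorem 3).

For instance, with $\tau_1=1/2$ and $\tau_2=2$, convergence is guaranteed exactly when $n\le3$. With the values $\tau_1=0.6$ and $\tau_2=1.5$ of Verdério et al. (2017), failure occurs for every $n\ge3$. Taking $\tau_2>1$ and $\tau_1=\tau_2^{-2/(n-1)}$ gives convergence in any dimension.

Conditions that balance expansions against reductions are familiar from methods with random models (Bandeira et al. 2014; Gratton et al. 2018). There, the frequency of good iterations is secured by sampling. Here we show that the trial steps alone produce two good iterations in every $n+1$, and that this frequency cannot be improved.

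Our results do not cover fully quadratic interpolation or constraints. The positive results concern the removal of the oldest step, and we do not prove them for farthest-point replacement. They use the following assumptions.

**A1** *The gradient of $f$ exists and is Lipschitz continuous on $\mathbb R^n$ with constant $L>0$.*

**A2** *There is a number $f_{\rm low}$ such that $f\ge f_{\rm low}$ on $\mathbb R^n$.*

### 1.1 Structure of the paper

Section 2 states the algorithm. Section 3 establishes the algebraic properties of its sample sets, which are used in Sect. 4 to prove global convergence. Section 5 compares the complexity of exact and inexact models. Section 6 proves that the threshold is sharp.

### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $B(x,R)$ for the closed ball with center $x$ and radius $R$.

## 2 Trust-region algorithm

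*Step $j$* is the segment from $x^j$ to $x^j-\Delta_ju_j$, where $\|u_j\|=1$. It may be accepted or rejected, so $x^{j+1}$ is one of its end points. Its slope is

$$s_j=\frac{f(x^j)-f(x^j-\Delta_ju_j)}{\Delta_j}.$$

The algorithm records a number $\sigma_j$ equal or close to $s_j$. The model at iteration $k$ is $m_k(x)=f(x^k)+g_k^\top(x-x^k)$, where

$$u_j^\top g_k=\sigma_j,\qquad j=k-n,\dots,k-1. \tag{3}$$

The sample set consists of the $n+1$ end points of these steps. The steps form a tree containing $x^k$, so $m_k$ interpolates $f$ on the sample set when $\sigma_j=s_j$.

The initial sample set is described in the same way, by steps $j=-n,\dots,-1$. An *orthogonal start* has orthonormal $u_{-n},\dots,u_{-1}$, with $x^j=x^0$ and $\Delta_j=\Delta_{\rm init}$ for $j<0$.

**Algorithm 1** *Geometry-free trust-region algorithm*

> Data: $x^0$, the initial steps, $\Delta_0=\Delta_{\rm init}>0$, $\beta>0$, $0<\tau_1<1\le\tau_2$, $0<\eta<\eta_1\le\eta_2<1$.
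>
> FOR $k=0,1,2,\dots$
>
> 1. Solve (3) and set $u_k=g_k/\|g_k\|$.
> 2. WHILE $\Delta_k>\beta\|g_k\|$, replace $\Delta_k$ by $\tau_1\Delta_k$.
> 3. Evaluate $f(x^k-\Delta_ku_k)$, set $\rho_k=s_k/\|g_k\|$ and record $\sigma_k$.
> 4. IF $\rho_k\ge\eta$, THEN $x^{k+1}=x^k-\Delta_ku_k$, ELSE $x^{k+1}=x^k$.
> 5. Set $\Delta_{k+1}=\tau_1\Delta_k$ if $\rho_k<\eta_1$, $\Delta_{k+1}=\tau_2\Delta_k$ if $\rho_k>\eta_2$, and $\Delta_{k+1}=\Delta_k$ otherwise.

This is Algorithm 1 of Verdério et al. (2017) without constraints and with its two radii equal. The loop in line 2 evaluates nothing. From now on, $\Delta_k$ denotes the radius after that loop.

**A3** *There is $\kappa\ge0$ such that $|\sigma_j-s_j|\le\kappa\Delta_j$ and $\sigma_j\ne0$ for all $j\ge-n$. Moreover, $\sigma_j\ne\|g_j\|$ for all $j\ge0$.*

We say that a *tie* occurs when $s_j=0$ or $s_j=\|g_j\|$. To satisfy A3, one can record $\sigma_j=s_j$ except at ties, where an arbitrarily small change is enough. If the sample set lies in $B(x^k,\delta)$, then A3 gives $|m_k-f|\le4n\kappa\delta^2$ on it. This is Assumption A5 of Verdério et al. (2017).

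We call a start *admissible* if the systems (3) are non-singular for $k=0,\dots,n$. Lemma 3 will show that the algorithm then runs forever, and that orthogonal starts are admissible. We first collect some standard estimates.

**Lemma 1** *Suppose that A1–A3 hold and that the run is infinite. Then*

$$\sum_{k\ge0}\Delta_k^2\le\Theta:=\frac{\Delta_{\rm init}^2+\tau_2^2\beta\,(f(x^0)-f_{\rm low})/\eta}{1-\tau_1^2}.$$

*If $0\le a\le j\le b$ and $a\le l\le b+1$, then*

$$|\nabla f(x^l)^\top u_j-\sigma_j|\le(2L+\kappa)\sum_{i=a}^b\Delta_i. \tag{4}$$

*Finally, $\|\nabla f(x^k)\|^2\le2L(f(x^0)-f_{\rm low})$ for all $k\ge0$, and $\{\sigma_k\}$ is bounded.*

*Proof* An accepted step reduces $f$ by at least $\eta\Delta_k\|g_k\|\ge\eta\Delta_k^2/\beta$, and a rejected step gives $\Delta_{k+1}\le\tau_1\Delta_k$. In both cases,

$$\Delta_{k+1}^2\le\tau_1^2\Delta_k^2+\tau_2^2(\beta/\eta)\big(f(x^k)-f(x^{k+1})\big).$$

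Summing over $k$ gives the first claim. The left-hand side of (4) is at most $L\|x^l-x^j\|+(L/2+\kappa)\Delta_j$, which gives the second. The gradient bound follows from $f_{\rm low}\le f(x)-\|\nabla f(x)\|^2/(2L)$ and $f(x^k)\le f(x^0)$. Together with (4), it bounds $\sigma_k$. ∎

## 3 Sample set geometry

Put $t_k=1/\|g_k\|$. Since each step is parallel to its model gradient, (3) can be written as

$$u_k^\top u_j=\sigma_jt_k,\qquad k-n\le j<k. \tag{5}$$

In particular, $\|g_k\|\ge|\sigma_j|$ for these $j$. Thus the Gram matrix of $n+1$ consecutive directions is a single-pair matrix in the sense of Gantmacher and Krein (2002). The results of this section follow from this structure and use no smoothness of $f$.

**Lemma 2** *Let $u_0,\dots,u_m$ be unit vectors and let $\sigma_j,t_j$ be real numbers with $\sigma_0\ne0$ and $u_k^\top u_j=\sigma_jt_k$ for $0\le j<k\le m$. If $\sum_{j=1}^m\lambda_ju_j=0$ and $i$ is the first index with $\lambda_i\ne0$, then $\sigma_it_i=1$.*

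*Proof* The inner product of the relation with $u_0$ gives $\sum_j\lambda_jt_j=0$. Its inner product with $u_i$ then gives

$$0=\lambda_i+\sigma_i\sum_{j>i}\lambda_jt_j=\lambda_i(1-\sigma_it_i).\qquad∎$$

**Lemma 3** *Suppose that A3 holds. Every orthogonal start is admissible. After an admissible start, all the systems (3) are non-singular and all the vectors $g_k$ are nonzero.*

*Proof* A solution of (3) is nonzero because $\sigma_j\ne0$. Let $k\ge n$ and suppose that $g_0,\dots,g_k$ are defined. By A3, $\sigma_jt_j\neq1$. Lemma 2, applied to $u_{k-n},\dots,u_k$, therefore shows that $u_{k-n+1},\dots,u_k$ are independent. So the next system is non-singular.

For an orthogonal start, set $t_j=0$ for $j<0$. Then (5) also holds among the initial directions, and the same induction begins at $k=0$. ∎

In the rest of this section, A3 holds and the start is admissible. Given $\gamma\in(0,1)$, we call an index $j\ge0$ *$\gamma$-good* if $|\sigma_jt_j-1|<\gamma$. The next lemma is the source of the exponents in (2).

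**Lemma 4** *Given $\gamma\in(0,1)$ and $K\ge1$, there is $\xi\in(0,1)$, depending only on $n$, $\gamma$ and $K$, with the following property. If $k\ge0$, $v\ne0$ and*

$$|v^\top u_j-\sigma_j|\le\xi\|v\|,\qquad|\sigma_j|\le K|\sigma_k|,\qquad j=k,\dots,k+n+1,$$

*then at least two of the indices $k+1,\dots,k+n+1$ are $\gamma$-good.*

*Proof* Suppose by contradiction that there is a sequence of counterexamples with $\xi\to0$. Relabel so that $k=0$, and put

$$\hat\sigma_j=\frac{\sigma_j}{|\sigma_0|},\qquad\hat t_j=|\sigma_0|t_j,\qquad\hat v=\frac v{\|v\|},\qquad S=\frac{|\sigma_0|}{\|v\|}.$$

We have $|\hat\sigma_j|\le K$ and $S\le1+\xi$, and (5) gives $\hat t_j\le1$ for $1\le j\le n$. Pass to a subsequence along which these quantities, $\hat v$ and the $u_j$ converge, and keep the same symbols for the limits.

The vectors $U_j=(u_j,\hat\sigma_j)\in\mathbb R^{n+1}$, $0\le j\le n+1$, are nonzero and orthogonal to $(\hat v,-S)$. So any $n+1$ of them are dependent. Take a nontrivial relation among $U_0,\dots,U_n$, and let $m\ge1$ be its last index. By (5), the vector $(u_m,-\hat t_m)$ is orthogonal to $U_j$ for $j<m$. It is therefore orthogonal to $U_m$, that is, $\hat\sigma_m\hat t_m=1$.

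Hence $m\le n$ is $\gamma$-good far along the sequence, and no other index in $\{1,\dots,n+1\}$ is. Since $\hat\sigma_m\ne0$, the identity $u_{n+1}^\top u_m=\hat\sigma_m\hat t_{n+1}$ shows that $\hat t_{n+1}$ also converges. Thus $\hat\sigma_j\hat t_j\ne1$ for $1\le j\le n+1$, $j\ne m$.

Now take a nontrivial relation among $U_1,\dots,U_{n+1}$. By the same argument, its last index must be $m$. Its first index $i$ satisfies $1\le i<m$. Lemma 2 gives $\hat\sigma_i\hat t_i=1$, a contradiction. ∎

Good iterations make little progress if the model gradient is much smaller than the true one. Geometry steps are normally used to exclude this, and the following lemma replaces them. It says that the model gradient cannot decay much while the sample set remains nearly degenerate.

Let $h_l$ be the smallest singular value of the matrix $[u_{l-n},\dots,u_{l-1}]$.

**Lemma 5** *Let $0\le j<k$, and suppose that $h_l\le1/2$ for $j+n<l\le k$. Then*

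$$\sigma_j^2\le\|g_k\|^2\prod_{l=j+n+1}^k\big(1+8nh_l^2\big). \tag{6}$$

*Proof* For $0\le i\le p\le i+n$, let $V(i,p)=\operatorname{span}\{u_i,\dots,u_{p-1}\}$. Let $y(i,p)$ be the vector of this space that satisfies $u_l^\top y=\sigma_l$ for $i\le l<p$. By (3), it is the orthogonal projection onto $V(i,p)$ of each of $g_p,\dots,g_{i+n}$.

Put $P(i,p)=\|y(i,p)\|^2$, which is non-decreasing in $p$ and non-increasing in $i$. For $i<p\le i+n$, put

$$D(i,p)=P(i,p)-P(i+1,p)=\|y(i,p)-y(i+1,p)\|^2.$$

Let $p(i)$ be the smallest minimizer of $D(i,\cdot)$ over $\{i+1,\dots,i+n\}$. The proof has three parts.

*The minimum is small.* Let $h=h_{i+n+1}$ and $S_i=\max_{i<l\le i+n}|\sigma_l|$. We claim that

$$D(i,p(i))\le8nh^2S_i^2\qquad\text{if }h\le1/2. \tag{7}$$

Take $z=\sum_{l=i+1}^{i+n}\lambda_lu_l$ with $\|\lambda\|=1$ and $\|z\|=h$, and put $B_p=\sum_{l=p}^{i+n}\lambda_lt_l$. By (5),

$$h^2=1+2\sum_{l=i+1}^{i+n-1}\lambda_l\sigma_lB_{l+1}.$$

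So $|B_p|\ge3/(8\sqrt nS_i)$ for some $p\in\{i+2,\dots,i+n\}$. The vector $w=y(i,p)-y(i+1,p)$ is orthogonal to $u_l$ for $i<l<p$. It also satisfies $g_l^\top w=\|w\|^2$ for $p\le l\le i+n$. Hence $z^\top w=B_p\|w\|^2$, and $\|w\|\le h/|B_p|$. This proves (7).

*The minimizers are ordered.* For $i\le p<i+n$, the projection of $u_p$ onto $V(i,p)$ is $t_py(i,p)$. Its squared distance to that space is

$$\pi(i,p)=1-t_p^2P(i,p),$$

which is positive by Lemma 3. One Gram–Schmidt step gives

$$P(i,p+1)=P(i,p)+\frac{(\sigma_p-t_pP(i,p))^2}{\pi(i,p)}=\frac{(1-2\sigma_pt_p)P(i,p)+\sigma_p^2}{1-t_p^2P(i,p)}.$$

Subtracting the same formula for $i+1$, we obtain

$$D(i,p+1)=D(i,p)\,\frac{(1-\sigma_pt_p)^2}{\pi(i,p)\,\pi(i+1,p)},\qquad i<p<i+n. \tag{8}$$

Since $D(i,i+1)=\sigma_i^2$, all the numbers $D(i,p)$ are positive by A3. The fraction in (8) is non-increasing in $i$. If $p(i+1)<p(i)$, it would follow that

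$$1\le\frac{D(i+1,p(i))}{D(i+1,p(i+1))}\le\frac{D(i,p(i))}{D(i,p(i+1))}<1.$$

Thus $p(i)\le p(i+1)$. This is the usual monotonicity argument for submodular functions (Topkis 1978).

*A potential.* Put $\Psi_i=P(i,p(i))$. Then $\sigma_i^2\le\Psi_i\le\|g_{i+n}\|^2$, and

$$\Psi_i=P(i+1,p(i))+D(i,p(i))\le\Psi_{i+1}+D(i,p(i)).$$

Define $\Phi_i=\max\{\Psi_i,\sigma_{i+1}^2,\dots,\sigma_{i+n-1}^2\}$. We have $\sigma_i^2\le\Phi_i\le\|g_{i+n}\|^2$ and $S_i^2\le\Phi_{i+1}$. By (7),

$$\Phi_i\le(1+8nh_{i+n+1}^2)\,\Phi_{i+1}\qquad\text{if }h_{i+n+1}\le1/2.$$

For $k>j+n$, apply this with $i=j,\dots,k-n-1$ to obtain (6). For $k\le j+n$, (6) follows from (5). ∎

## 4 Convergence analysis

We can now prove global convergence.

**Theorem 1** *Suppose that A1–A3 hold, that the start is admissible and that $\tau_2^2\tau_1^{n-1}\ge1$. Then Algorithm 1 is well defined and*

$$\liminf_{k\to\infty}\|\nabla f(x^k)\|=0.$$

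*Proof* The run is infinite by Lemma 3. Suppose by contradiction that $\|\nabla f(x^k)\|\ge\varepsilon>0$ for all $k\ge k_0$, where $k_0\ge n$.

We first show that the model gradients stay away from zero. For $l\ge n$, put $E_l=(2L+\kappa)\sum_{j=l-n}^{l-1}\Delta_j$. By Lemma 1, $\sum_lE_l^2<\infty$. By (3) and (4),

$$h_l\,\|g_l-\nabla f(x^l)\|\le\sqrt n\,E_l.$$

Call $l\ge k_0$ *accurate* if $\|g_l-\nabla f(x^l)\|\le\varepsilon/4$. After increasing $k_0$, every accurate index satisfies $\|g_l\|\ge3\varepsilon/4$ and

$$\sigma_l\ge\|g_l\|-\varepsilon/4-(2L+\kappa)\Delta_l\ge\varepsilon/4,$$

while every other index $l\ge k_0$ satisfies $h_l\le4\sqrt nE_l/\varepsilon\le1/2$.

Let $k>k_0$ be an index that is not accurate. Let $j$ be the last accurate index before $k$, or $j=k_0$ if there is none. Lemma 5 gives

$$\|g_k\|^2\ge\min\Big\{\sigma_{k_0}^2,\frac{\varepsilon^2}{16}\Big\}\exp\Big(-\frac{128n^2}{\varepsilon^2}\sum_lE_l^2\Big).$$

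Hence there is $c>0$ such that $\|g_k\|\ge c$ for all $k>k_0$. Since $\Delta_k\to0$, the loop in line 2 is eventually inactive.

Now take $\gamma=(1-\eta_2)/2$. Every sufficiently large $\gamma$-good index $k$ satisfies

$$\sigma_k\ge c/2\qquad\text{and}\qquad\rho_k\ge1-\gamma-\kappa\Delta_k/c>\eta_2.$$

We use Lemma 4 with $K=\max\{2,\,2\sup_j|\sigma_j|/c\}$ and $v=\nabla f(x^k)$. By (4), its first hypothesis holds for all large $k$.

There are arbitrarily large $k$ with $|\sigma_k|\ge\frac12\sup_{j\ge k}|\sigma_j|$. The lemma applies at these indices, so there are arbitrarily large $\gamma$-good indices. It then applies at every large $\gamma$-good index $k$, and provides $\gamma$-good indices $k<m<m'\le k+n+1$. Therefore,

$$\Delta_{m'+1}\ge\tau_2^2\tau_1^{n-1}\Delta_{k+1}\ge\Delta_{k+1}.$$

Repeating this from $m'$ contradicts $\Delta_k\to0$. ∎

*Remark 1* Quadratic models can be added as an optional search step, with no condition on their sample sets. Fix $c_0>0$. After iteration $k$, allow $x^{k+1}$ to be replaced by any point $z$ with $f(z)\le f(x^{k+1})-c_0\|z-x^{k+1}\|^2$, keeping the records $(u_j,\sigma_j)$. The lengths of these moves are square summable. After adding them to the sums in (4) and in $E_l$, the proof of Theorem 1 is unchanged.

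## 5 Model building and complexity

### 5.1 Exact interpolation

Theorem 1 cannot be made uniform over a class of functions when the model interpolates.

**Theorem 2** *Fix $n$ and the parameters. Take $\sigma_j=s_j$ and the orthogonal start with $x^0=0$, $\Delta_{\rm init}=1$ and the coordinate directions. There is $C>0$ such that, for every $N$, some smooth function $f$ with $\|f\|_{C^2(\mathbb R^n)}\le C$ produces no tie up to iteration $N$ and satisfies $\|\nabla f(x^k)\|\ge1/2$ for $0\le k\le N$.*

*Proof* Let $\chi$ be a smooth function equal to $1$ on $B(0,1/4)$ and to $0$ outside $B(0,1/2)$. Let $a=(1,\dots,1)^\top/\sqrt n$, and let $b$ be a unit vector orthogonal to $a$. Fix $\alpha\in(0,1)$ with $2\beta\alpha(N+1)<1/8$, and put

$$f_0(x)=\chi(x)\,b^\top x+\alpha\,\chi(x/4)\,a^\top x.$$

For this function, $g_0=\alpha a$, while $\nabla f_0=b+\alpha a$ on $B(0,1/4)$. Its $C^2$ norm is bounded independently of $N$.

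Given $\zeta\in(0,\alpha/2)$, run the algorithm from these initial data with the prescribed slopes $s_k=\|g_k\|+\zeta_k$, where $0<\zeta_k<\zeta$. By Lemma 3, the run is well defined. The difference $g_{k+1}-g_k$ solves a non-singular system with right-hand side $(0,\dots,0,\zeta_k)^\top$, whose matrix does not depend on $\zeta_k$. We can therefore choose the $\zeta_k$ successively so that $\|g_k-\alpha a\|<\zeta$ for all $k$.

All steps are accepted, with $\tau_1\beta\alpha/2\le\Delta_k\le2\beta\alpha$ and $a^\top u_k\ge1/2$. So $x^0,\dots,x^{N+1}$ lie in $B(0,1/8)$ and are at least $\tau_1\beta\alpha/4$ apart. As $\zeta\to0$, the differences between the prescribed function values and the values of $f_0$ at these points tend to zero.

Correct $f_0$ by smooth bumps of radius $\tau_1\beta\alpha/10$ centered at $x^1,\dots,x^{N+1}$. This realizes the prescribed values and leaves the initial data unchanged. For small $\zeta$, the correction has $C^2$ norm at most $1/2$. ∎

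### 5.2 Models with a margin

The situation changes if the recorded slopes keep a definite distance from the ties.

**A4** *There is $\mu\ge\tau_2/\beta$ such that $|\sigma_j|\ge\mu\Delta_j$ for all $j\ge-n$, and $\big|\sigma_j-\|g_j\|\big|\ge\mu\Delta_j$ for all $j\ge0$.*

If $\sigma_j$ is a number closest to $s_j$ among those satisfying A4, then A3 holds with $\kappa=2\mu$. This rule needs no extra evaluation and no knowledge of $L$.

**Theorem 3** *Suppose that A1–A4 hold, that the start is orthogonal and that $\tau_2^2\tau_1^{n-1}>1$. For every $\varepsilon>0$, there is $k\le C\varepsilon^{-2}$ with $\|\nabla f(x^k)\|\le\varepsilon$. The constant $C$ depends only on $n$, $L$, $f(x^0)-f_{\rm low}$, $\kappa$, $\mu$, $\Delta_{\rm init}$ and the parameters of the algorithm.*

*Proof* We have $\beta\|g_k\|\ge\beta|\sigma_{k-1}|\ge\tau_2\Delta_{k-1}$. So the loop in line 2 is never active, and $\tau_1\le\Delta_{k+1}/\Delta_k\le\tau_2$. Put $G_k=\|\nabla f(x^k)\|$, and suppose that $G_k>\varepsilon$ for $0\le k\le N$.

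Define $q>0$ by $2^q\tau_1^{n+1}=r$. Choose $\gamma\in(0,1)$ such that

$$r(1-\gamma)^{3q}\ge1\qquad\text{and}\qquad\gamma(1+\kappa/\mu)<1-\eta_2.$$

If $j$ is $\gamma$-good, then A4 gives $\mu\Delta_j<\gamma\|g_j\|$. Hence $\rho_j>1-\gamma(1+\kappa/\mu)>\eta_2$.

Let $\xi$ be given by Lemma 4 with $K=2$. Call $k$ *small* if $\Delta_k\le\theta G_k$. By A1 and Lemma 1, we can choose $\theta>0$, depending only on the listed constants, so that the index $0$ is not small and every small $k$ satisfies

$$|\nabla f(x^k)^\top u_j-\sigma_j|\le\xi G_k,\qquad(1-\gamma)G_j\le G_k,\qquad k\le j\le k+n+1.$$

For $k\le N$, put $Z_k=\Delta_{k+1}(|\sigma_k|/G_k)^q$. We assign to $k$ a successor $k'\in\{k+1,\dots,k+n+1\}$, and estimate $Z_{k'}$ when $k'\le N$. There are three cases.

*(a) The index $k$ is not small.* Take $k'=k+1$. Since $G_{k+1}\le(L+1/\theta)\Delta_k$, A4 gives

$$Z_{k'}\ge c_1\varepsilon,\qquad c_1=\tau_1^2\theta\Big(\frac{\mu\tau_1}{L+1/\theta}\Big)^q.$$

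*(b) The index $k$ is small and $|\sigma_j|>2|\sigma_k|$ for some $k<j\le k+n+1$.* Take $k'=j$. Then

$$Z_{k'}\ge\tau_1^{n+1}2^q(1-\gamma)^qZ_k\ge Z_k.$$

*(c) The index $k$ is small and there is no such $j$.* Lemma 4 gives $\gamma$-good indices $k<m<k'\le k+n+1$. By (5), $\sigma_{k'}\ge(1-\gamma)\sigma_m\ge(1-\gamma)^2|\sigma_k|$. Hence

$$Z_{k'}\ge r(1-\gamma)^{3q}Z_k\ge Z_k.$$

Follow the chain of successors from $0$. Every index $1\le k\le N$ in the chain has $Z_k\ge c_1\varepsilon$. A small index has $|\sigma_k|\le2G_k$, and any other index up to $N$ has $\Delta_k>\theta\varepsilon$. So $\Delta_k\ge c_2\varepsilon$ along the chain, where $c_2=\min\{\theta,c_1/(2^q\tau_2)\}$.

The gaps of the chain are at most $n+1$. Thus $\Delta_k\ge\tau_1^nc_2\varepsilon$ for all $0\le k\le N$, and Lemma 1 gives $N+1\le\Theta(\tau_1^nc_2\varepsilon)^{-2}$. ∎

Each iteration makes one evaluation, so this also bounds the number of evaluations. The constant $\xi$ comes from a compactness argument, and we make no claim on how $C$ grows with $n$.

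## 6 Failure below the threshold

In this section, $n\ge3$, $r<1$ and $\sigma_j=s_j$.

The mechanism is as follows. Two consecutive accurate steps are almost parallel, and they spoil the next $n-1$ models. The errors of those models are passed from one round to the next, all multiplied by a common factor. We choose the starting point so that this factor corrects the size of the errors and keeps the pattern going.

### 6.1 The reference cycle

A *cycle* consists of iterations $k,\dots,k+n$ with radii

$$\Delta_k=\Delta,\qquad\Delta_{k+1}=\tau_2\Delta,\qquad\Delta_{k+1+i}=\tau_2^2\tau_1^{i-1}\Delta\quad(i=1,\dots,n-1).$$

Its first four steps are accepted and the others are rejected. The next cycle starts with radius $r\Delta$.

Let $\bar v,\nu_1,\dots,\nu_{n-1}$ be an orthonormal basis. Choose $\theta_1,\theta_2\in(0,\pi/2)$, depending only on $\eta$ and $\eta_1$, so that $\cos^2\theta_1$ and $\cos^2\theta_2$ are distinct points of $(\eta,\eta_1)$. For $i\ge3$, choose $\theta_i\in(0,\pi/2)$ with $\cos^2\theta_i<\eta$. Put $\bar e_i=(\tan\theta_i)\nu_i$. In a *reference cycle*, the directions are

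$$u_k=u_{k+1}=\bar v,\qquad u_{k+1+i}=\frac{\bar v+\bar e_i}{\|\bar v+\bar e_i\|}=(\cos\theta_i)\bar v+(\sin\theta_i)\nu_i.$$

**Lemma 6** *Suppose that the angles $\theta_i$, $i\ge3$, are close enough to $\pi/2$. At each iteration $l$ of a succession of reference cycles, the point that leaves the sample set is strictly the farthest sample point from both $x^l$ and $x^{l+1}$. If step $l$ is rejected, that point is also strictly farther from $x^l$ than the trial point is.*

*Proof* By self-similarity, there are finitely many strict inequalities to check. It is enough to check them when $\theta_i=\pi/2$ for $i\ge3$. In that case, the accepted directions have pairwise positive inner products, and the rejected directions are orthogonal to them.

Let $z\in\{x^l,x^{l+1}\}$ and $X=x^{l-n+1}$. The leaving point $y$ is the end point of step $l-n$ other than $X$. So

$$\|y-z\|^2\ge\Delta_{l-n}^2+\|X-z\|^2.$$

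Let $l-n<j\le l$. The iterate $x^j$ satisfies $\|x^j-z\|\le\|X-z\|$. If step $j$ is rejected, the squared distance from its trial point to $z$ is $\Delta_j^2+\|x^j-z\|^2$.

Let $j_0$ be the last accepted step in the cycle of $j$. The radii decrease strictly from $j_0$ to $j$. If $j_0\le l-n$, then $\Delta_{l-n}>\Delta_j$. Otherwise, step $j_0$ lies on the path from $X$ to $x^j$, and $\|X-z\|^2\ge\Delta_{j_0}^2+\|x^j-z\|^2$. In both cases $y$ is strictly farther from $z$. ∎

We fix such angles. Given a positive definite matrix $A$, define

$$\Gamma(v,e_1,e_2)=-\frac1{r(1+\tau_2)}\left(\tau_2+r+\frac{2\tau_2^2\|v\|}{v^\top Av}\sum_{i=1}^2\tau_1^{i-1}\frac{v^\top A(v+e_i)}{\|v+e_i\|}\right),$$

and put $\varphi(z)=\Gamma(\bar v,z\bar e_1,z\bar e_2)$ for $z>0$.

**Lemma 7** *There is $\kappa_c$, depending only on $\tau_1,\tau_2,\eta,\eta_1$, with the following property. Let $f$ be $C^2$ near a local minimizer $x^*$ whose Hessian is positive definite with condition number greater than $\kappa_c$. Then there are non-stationary points $\bar x$ arbitrarily close to $x^*$ such that, for $A=\nabla^2f(\bar x)$, $\bar v=\nabla f(\bar x)/\|\nabla f(\bar x)\|$ and suitable $\nu_1,\dots,\nu_{n-1}$,*

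$$\varphi(1)=\varphi'(1)=1. \tag{9}$$

*Proof* Put $\lambda_i=\nu_i^\top A\bar v/(\bar v^\top A\bar v)$. Conditions (9) read

$$\sum_{i=1}^2\tau_1^{i-1}(\cos\theta_i+\lambda_i\sin\theta_i)=-\frac{\tau_2+r+r(1+\tau_2)}{2\tau_2^2},$$

$$\sum_{i=1}^2\tau_1^{i-1}(\lambda_i\sin\theta_i\cos^2\theta_i-\sin^2\theta_i\cos\theta_i)=-\frac{r(1+\tau_2)}{2\tau_2^2}.$$

This linear system in $(\lambda_1,\lambda_2)$ is non-singular because $\cos^2\theta_1\ne\cos^2\theta_2$. Let $\Lambda$ be the norm of its solution. The first equation gives $\Lambda>0$. Since $0<r<1$, we have $\Lambda\le\Lambda_0$ for some $\Lambda_0$ depending only on $\tau_1,\tau_2,\eta,\eta_1$.

For $x\neq x^*$ near $x^*$, let $R(x)$ be the tangent of the angle between $\nabla f(x)$ and $\nabla^2f(x)\nabla f(x)$. If $R(\bar x)=\Lambda$, the component of $A\bar v/(\bar v^\top A\bar v)$ orthogonal to $\bar v$ has norm $\Lambda$. As $n\ge3$, we can then choose $\nu_1,\nu_2$ so that its coordinates solve the system. It remains to find such a point.

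Let $A_*=\nabla^2f(x^*)$ have condition number $K$ and extreme unit eigenvectors $q_{\min}$ and $q_{\max}$. Along the ray $x^*+tA_*^{-1}v$, as $t\downarrow0$, the function $R$ tends to $0$ if $v=q_{\min}$. It tends to $(K-1)/(2\sqrt K)$ if $v=\sqrt Kq_{\min}+q_{\max}$.

Define $\kappa_c>1$ by $(\kappa_c-1)/(2\sqrt{\kappa_c})=\Lambda_0$. Small punctured balls around $x^*$ are connected and $R$ is continuous on them. So $R$ takes the value $\Lambda$ in each of them. ∎

We fix $\bar x$ and the basis. Dividing $f$ by $\|\nabla f(\bar x)\|$ and multiplying $\beta$ by the same number changes neither the iterates nor $\Gamma$. We may thus assume that $\nabla f(\bar x)=\bar v$ and $\nabla^2f(\bar x)=A$.

### 6.2 Stability of the cycle

Suppose that steps $k-n,\dots,k-1$ are accepted or rejected like the last $n$ steps of a cycle. Write $\Delta=\Delta_k$ and $v=\nabla f(x^k)$. Let $e_1,\dots,e_{n-1}$ be vectors such that $v+e_i$ is a positive multiple of $u_{k-n+i}$. We call these data a *state*. Its *defect* $\vartheta$ is the largest of the following numbers:

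- $\Delta$ and $\big\|u_{k-n}-v/\|v\|\big\|$;
- $|v^\top e_i|$ for all $i$, and $|e_i^\top e_j|$ for $i\ne j$;
- the relative deviations of $\Delta_{k-n},\dots,\Delta_{k-1}$ from their values in a cycle that starts with radius $\Delta/r$.

In the next lemma, $f$ is any $C^2$ function. The constants in $O(\cdot)$ depend only on the reference data and the parameters.

**Lemma 8** *There are $\varepsilon_0,R_0>0$ with the following property. Suppose that $\|\nabla^2f-A\|\le\omega$ on $B(x^k,R_0\Delta)$, and that $\omega$, $\vartheta$, $\|v-\bar v\|$ and all $\|e_i-\bar e_i\|$ are at most $\varepsilon_0$. Then iterations $k,\dots,k+n$ are well defined, form a cycle and have $\|g_l\|\ge1/2$. They produce a state $(v',e_1',\dots,e_{n-1}')$ with defect $O(\Delta)$ such that*

$$v'=v+O(\Delta),\qquad e_i'=e_i/M+O(\vartheta), \tag{10}$$

*where the scalar $M=\Gamma(v,e_1,e_2)+O(\omega+\vartheta)$ is the same for all $i$.*

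*Proof* Take $R_0$ so large that steps $k-n,\dots,k+n$ lie in the ball. Let $v_j$ be the mean of $\nabla f$ over step $j$, and let $c_j$ be the midpoint of that step. Then $s_j=u_j^\top v_j$, so equation $j$ of (3) reads $u_j^\top(g-v_j)=0$. Moreover,

$$v_j=v+O(\Delta),\qquad v_j-v_l=A(c_j-c_l)+O(\omega\Delta). \tag{11}$$

All the model gradients found below have norm at least $1/2$. The loop in line 2 is therefore inactive for small $\varepsilon_0$.

*The first two iterations.* The directions defining $g_k$ are close to those of the basis $\bar v,\bar v+\bar e_1,\dots,\bar v+\bar e_{n-1}$. Hence $g_k=v+O(\Delta)$. The same argument then gives $g_{k+1}=v+O(\Delta)$. Both ratios are $1+O(\Delta)$, so both steps are accepted and multiply the radius by $\tau_2$.

Put

$$d=\frac{g_{k+1}-g_k}\Delta,\qquad D_1=\frac{v^\top(v_k-v_{k-n})}\Delta,\qquad D_2=\frac{v^\top(v_{k+1}-v_k)}\Delta.$$

These quantities are $O(1)$. Since $u_k-u_{k-n}=O(\vartheta)$, the equations for $g_{k+1}$ and $g_k$ give

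$$u_k^\top(g_{k+1}-g_k)=u_k^\top(v_k-g_k)=u_{k-n}^\top(v_k-v_{k-n})+O(\vartheta\Delta).$$

Also, $d$ is orthogonal to every $v+e_i$, because the two models share those equations. Thus

$$v^\top d=D_1+O(\vartheta),\qquad e_i^\top d=-D_1+O(\vartheta). \tag{12}$$

Summing the displacements between the midpoints in (11), we obtain

$$D_2=-\frac{1+\tau_2}2\,\frac{v^\top Av}{\|v\|}+O(\omega+\vartheta),$$

$$D_1=-\frac{\tau_2+r}{2r}\,\frac{v^\top Av}{\|v\|}-\frac{\tau_2^2}r\sum_{i=1}^2\tau_1^{i-1}\frac{v^\top A(v+e_i)}{\|v+e_i\|}+O(\omega+\vartheta).$$

So $M=-D_1/D_2$ has the stated form. By (9), it is close to $1$. In particular, $D_1$ and $D_2$ are bounded away from zero.

*The remaining iterations.* Write $g_{k+1+i}=v+w_i$. We prove by induction on $i$ that $w_i$ is uniquely defined and that $w_i=e_i/M+O(\vartheta)$.

Multiply the equations of steps $k$ and $k+1$ by $\|g_k\|$ and $\|g_{k+1}\|$, respectively. Replace the second by their difference divided by $\Delta$. After the other equations are rescaled, the system (3) becomes

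$$\begin{aligned}g_k^\top w_i&=O(\Delta),&d^\top w_i&=D_2+O(\Delta),\\(v+w_j)^\top w_i&=O(\Delta)\quad(j<i),&\qquad(v+e_j)^\top w_i&=O(\Delta)\quad(j>i).\end{aligned} \tag{13}$$

The right-hand sides do not depend on $w_i$. The rows other than $d$ are close to the vectors $\bar v$ and $\bar v+\bar e_j$, $j\ne i$, which form a basis of $\bar e_i^\perp$. By (12), $d^\top\bar e_i$ is bounded away from zero. The matrix of (13) therefore has a bounded inverse.

By (12), the induction hypothesis and the definition of the defect, $e_i/M$ satisfies (13) with residual $O(\vartheta)$. Hence $w_i=e_i/M+O(\vartheta)$. The ratio

$$\rho_{k+1+i}=\frac{v_{k+1+i}^\top(v+w_i)}{\|v+w_i\|^2}$$

is then close to $1/(1+\|\bar e_i\|^2)=\cos^2\theta_i$. So the radius is reduced, and the step is accepted exactly when $i\le2$. This completes the induction.

Finally, take $e_i'=g_{k+1+i}-v'=w_i+O(\Delta)$, which gives (10). The equations (13) give $v^\top w_i=O(\Delta)$ and $w_j^\top w_i=O(\Delta)$ for $j<i$. We also have $u_{k+1}=v/\|v\|+O(\Delta)$, and the radii of the new cycle are exact. The new defect is therefore $O(\Delta)$. ∎

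By *initial data* we mean the ordered $n+1$ sample points, including $x^0$, together with $\Delta_{\rm init}$. By *farthest-point replacement* we mean the following rule. An accepted trial point replaces the sample point farthest from the old or the new iterate. A rejected trial point replaces the farthest sample point if it is closer to the iterate than that point is.

**Theorem 4** *Let $n\ge3$ and $\tau_2^2\tau_1^{n-1}<1$. Let $f$ be $C^2$ near a local minimizer $x^*$ whose Hessian is positive definite with condition number greater than $\kappa_c$. Then there is a non-empty open set of initial data, with sample points as close to $x^*$ as desired, from which Algorithm 1 with exact interpolation has the following properties.*

*(i) All the systems (3) are non-singular, and no tie occurs.*

*(ii) The iterates converge to a non-stationary point, $\inf_k\|g_k\|>0$, and the loop in line 2 is never active.*

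*(iii) Farthest-point replacement produces the same iterates.*

*These properties hold, with the same open set, for every function sufficiently close to $f$ in the $C^2$ norm near $x^*$.*

*Proof* We use the normalization of Sect. 6.1. For a state, put

$$z=\frac{\|e_1\|}{\|\bar e_1\|},\qquad\delta=\|v-\bar v\|+\max_i\|e_i/z-\bar e_i\|.$$

In Lemma 8, we have $M=\varphi(z)+O(\delta+\omega+\vartheta)$ and $z'=z/M+O(\vartheta)$. By (9), $z/\varphi(z)=1+O(|z-1|^2)$. The common factor $M$ cancels in $e_i'/z'$. So there is $C\ge1$ such that, near the reference state,

$$|z'-1|\le C\big(|z-1|^2+\delta+\omega+\vartheta\big),\qquad\delta'\le\delta+C\vartheta,\qquad\vartheta'\le C\Delta. \tag{14}$$

Choose $0<\varepsilon_1\le1/(2C)$ so that Lemma 8 and (14) apply whenever $|z-1|$, $\delta$, $\omega$ and $\vartheta$ are at most $\varepsilon_1$. We also take $\varepsilon_1$ small enough that the strict inequalities of Lemma 6 persist and all slopes are positive.

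Suppose that the initial state satisfies

$$|z_0-1|<\varepsilon_1,\qquad\delta_0+\omega+C\Big(\vartheta_0+\frac{C\Delta_{\rm init}}{1-r}\Big)<\frac{\varepsilon_1}{2C}. \tag{15}$$

The radius at the start of cycle $j$ is $r^j\Delta_{\rm init}$, so the defects sum to at most $\vartheta_0+C\Delta_{\rm init}/(1-r)$. Induction with (14) then gives

$$\delta_j+\omega+\vartheta_j<\frac{\varepsilon_1}{2C},\qquad|z_j-1|\le\varepsilon_1$$

for every cycle $j$. This holds provided that $\|\nabla^2f-A\|\le\omega$ on the balls used in Lemma 8, all of which lie within $O(\Delta_{\rm init})$ of $x^0$.

Fix $\omega\in(0,\varepsilon_1/(4C))$ and a closed ball around $\bar x$ on which $\|\nabla^2f-A\|<\omega$ and $\|\nabla f\|>1/2$. Start at $x^0=\bar x$ with the last $n$ steps of a reference cycle. This state has $z_0=1$, $\delta_0=0$ and $\vartheta_0=\Delta_{\rm init}$. For small $\Delta_{\rm init}$, it satisfies (15) and the run stays in the interior of the ball.

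For nearby data, define $e_i=u_{-n+i}/\cos\theta_i-\nabla f(x^0)$. All the conditions above are strict. They therefore persist under small perturbations of the sample points, of $\Delta_{\rm init}$, and of $f$ in the $C^2$ norm.

Each such run is an infinite succession of cycles. Its step lengths are summable, so the iterates converge to a point of the ball, where the gradient is nonzero. With Lemma 8, this proves (ii) and the non-singularity in (i). No slope is zero. The equality $s_k=\|g_k\|$ would give $g_{k+1}=g_k$ and a singular system at iteration $k+2$. So no tie occurs. Lemma 6 gives (iii). ∎

Theorem 4 applies in particular to every strongly convex quadratic with condition number greater than $\kappa_c$, and the resulting runs satisfy A1–A3. Hence, for $n\ge3$, the conclusion of Theorem 1 holds for all functions, records and starts allowed there if and only if $\tau_2^2\tau_1^{n-1}\ge1$.

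The failing initial sets are poised but have a special shape, and we do not estimate the size of the open set. A criticality step with a sufficiently small threshold on $\|g_k\|$ would never be triggered in these runs.

## 7 Conclusion

A linear model fitted to the last $n$ trial steps corrects its own geometry in two ways. At small radii and away from stationarity, it produces two good steps in every $n+1$ unless the slopes are growing sharply. Its gradient also cannot decay much while the sample set is nearly degenerate. Once ties are broken, these properties give global convergence when $\tau_2^2\tau_1^{n-1}\ge1$. Below this threshold and for $n\ge3$, failure is stable under perturbations of both the objective and the initial data. Strictly above it, a misfit of the order of the squared radius provides a complexity bound that interpolation lacks. It remains open whether farthest-point replacement converges above the threshold, and whether a similar threshold exists for fully quadratic models.

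## References

Bandeira AS, Scheinberg K, Vicente LN (2014) Convergence of trust-region methods based on probabilistic models. SIAM J Optim 24(3):1238–1264

Chaudhry A, Scheinberg K (2025) On complexity of model-based derivative-free methods. arXiv:2510.14935

Chaudhry A, Scheinberg K, Sun S (2026) Powell-style model-based derivative-free optimization with complexity guarantees. arXiv:2609.09441

Conejo PD, Karas EW, Pedroso LG, Ribeiro AA, Sachine M (2013) Global convergence of trust-region algorithms for convex constrained minimization without derivatives. Appl Math Comput 220:324–330

Conn AR, Scheinberg K, Vicente LN (2009) Introduction to derivative-free optimization. SIAM, Philadelphia

Fasano G, Morales JL, Nocedal J (2009) On the geometry phase in model-based algorithms for derivative-free optimization. Optim Methods Softw 24(1):145–154

Gantmacher FR, Krein MG (2002) Oscillation matrices and kernels and small vibrations of mechanical systems, revised edn. AMS Chelsea, Providence

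Gratton S, Royer CW, Vicente LN, Zhang Z (2018) Complexity and global rates of trust-region methods based on probabilistic models. IMA J Numer Anal 38(3):1579–1597

Marazzi M, Nocedal J (2002) Wedge trust region methods for derivative free optimization. Math Program 91:289–305

Powell MJD (2012) On the convergence of trust region algorithms for unconstrained minimization without derivatives. Comput Optim Appl 53(2):527–555

Scheinberg K, Toint PL (2010) Self-correcting geometry in model-based algorithms for derivative-free unconstrained optimization. SIAM J Optim 20(6):3512–3532

Topkis DM (1978) Minimizing a submodular function on a lattice. Oper Res 26(2):305–321

Verdério A, Karas EW, Pedroso LG, Scheinberg K (2017) On the construction of quadratic models for derivative-free trust-region algorithms. EURO J Comput Optim 5:501–527
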